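\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mart}{\mathsf{M}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Discretization bias of the g-formula for nonlinear and non-Markovian continuous-time treatment processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The g-formula is often applied to periodic measurements of a treatment that varies continuously in time. Sun and Crawford (2023) showed that the resulting identification bias vanishes with the measurement interval when treatment and outcome follow a bivariate linear Markov process, and they asked about nonlinear and non-Markovian processes. We prove that the g-formula is asymptotically unbiased for multivariate diffusions with nondegenerate, state-dependent volatility whose drift is any continuous functional of the entire past with linear growth. For Lipschitz drifts and constant volatility we also determine the leading term of the bias: the g-formula evaluates the treatment plan perturbed by Brownian bridges between visits. With $J$ measurement intervals, its worst-case bias is asymptotic to an explicit constant times $\sqrt{\log J/J}$. No identification strategy based on the same measurements can improve the rate or the constant. Finally, we show that a nonzero bias can remain in the limit if the volatility is singular or has memory, in the latter case even without confounding.
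\end{abstract}

\section{Introduction}

The g-formula \citep{robins1986} identifies the effect of a time-varying treatment in the presence of treatment-confounder feedback, provided that treatment decisions occur at the recorded times and the confounders of each decision are measured. Exposures such as drug concentration, blood pressure, and air pollution do not fit this description. They keep changing between visits, and their effects may depend on a delayed value, a cumulative dose, or a past peak. An investigator who applies the g-formula to such data needs to know whether more frequent measurement removes the error, how quickly it does so, and whether another method would do better.

Several lines of research bear on these questions. \citet{zhang2011} show that discrete observation can invalidate sequential randomization, and \citet{adams2020} study the consequences of coarse grids numerically. Identification from complete trajectories is developed by \citet{rytgaard2022} and \citet{ryalen2026} for point processes, and by \citet{sun2022} and \citet{ying2024} for more general processes. For stochastic differential equations (SDEs), \citet{sokol2014} obtain the intervened process as a limit of intervened Euler schemes, whose transitions are built from the unknown coefficients and are not the conditional laws of the recorded data. \citet{boeken2026} develop a do-calculus for SDEs, and \citet{schneider2026} optimize treatment plans in a Markov SDE whose dynamics are assumed to be identifiable. The closest work is that of \citet{sun2023}. They compute the bias of the discrete-time g-formula when the data-generating process (DGP) is a bivariate Ornstein--Uhlenbeck process, and prove that it tends to zero. Their first open question concerns asymptotically unbiased strategies for nonlinear or non-Markovian DGPs.

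In this paper, we answer that question for diffusions with path-dependent drift. We first characterize the identification bias (Theorem \ref{thm:bias}) and prove asymptotic unbiasedness under a continuity condition (Theorem \ref{thm:limit}). We then find the smallest worst-case bias of any identification strategy, with its exact asymptotic constant, and show that the g-formula attains it (Theorem \ref{thm:minimax}). We close with two DGPs in which dense measurement does not remove the bias (Proposition \ref{prop:fail}). The main difficulty is that, without the Markov property, each factor of the g-formula averages over the whole unrecorded past, conditionally on a treatment history that is highly atypical for a diffusion. Our proofs control this conditional law at every history.

\section{Review of the discrete-time g-formula}

Let $W_k$ be the treatment and $X_k=(Y_k,Z_k)$ the outcome and covariates at visit $k=0,\dots,J$. Overbars denote histories, and the recorded data are $\mathcal D^J=(\bar X_J,\bar W_J)$. For a plan $(w_0^*,\dots,w^*_{J-1})$, the g-formula is
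\begin{equation}\label{eq:g}
\theta^g_J=\int y_J\prod_{k=0}^{J}\Prob\bigl(X_k\in\mathrm dx_k\mid \bar X_{k-1}=\bar x_{k-1},\ \bar W_{k-1}=\bar w^*_{k-1}\bigr),
\end{equation}
where the factor for $k=0$ is the law of $X_0$. It equals the counterfactual mean under sequential consistency, positivity, and exchangeability. The first and last of these generally fail when treatment changes between visits.

For continuous variables the conditioning events in \eqref{eq:g} have probability zero. As in \citet{gill2001}, we use the versions of the conditional laws that are weakly continuous in the history. They are unique on the support of the history. Appendix A shows that, under the assumptions below, they exist for all large $J$ and that the histories in \eqref{eq:g} lie in the support.

\section{Continuous-time treatment processes with memory}

\subsection{Setting and notation}

Let $S_t=(X_t,W_t)\in\R^d$, $0\le t\le T$. Both $X$ and $W$ may be vectors, and the outcome $Y$ is the first coordinate of $X$. For a path $\omega$, write $\|\omega\|_t=\sup_{u\le t}|\omega_u|$, where $|\cdot|$ is the Euclidean norm. The DGP is
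\begin{equation}\label{eq:dgp}
\mathrm dS_t=\mu_t(S)\dd t+\sigma(S_t)\dd B_t,\qquad
\mu=\begin{pmatrix}b\\a\end{pmatrix},\quad \sigma=\begin{pmatrix}\sigma_X\\\sigma_W\end{pmatrix},
\end{equation}
where $B$ is a $d$-dimensional standard Brownian motion independent of $S_0$. The response drift $b_t$ and the treatment drift $a_t$ may each depend on the whole past of $(X,W)$, and the two noises may be correlated. Under a deterministic plan $w^*$, the potential process solves
\begin{equation}\label{eq:po}
\mathrm dX^{w^*}_t=b_t(X^{w^*},w^*)\dd t+\sigma_X(X^{w^*}_t,w^*_t)\dd B_t,\qquad X_0^{w^*}=X_0.
\end{equation}
The model of \citet{sun2023} has $d=2$, $\mu_t(S)=-\beta S_t$, and constant $\sigma$.

\subsection{Assumptions}

\begin{assum}[Plan and baseline]\label{as:plan}
The plan $w^*$ is Borel, bounded, and Riemann-integrable. Moreover $\E|S_0|^2<\infty$, and $(x,w_0^*)\in\operatorname{Supp}(S_0)$ for all $x\in\operatorname{Supp}(X_0)$.
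\end{assum}

\begin{assum}[Coefficients]\label{as:coef}
The drift $\mu_t(\omega)$ is defined for continuous paths and for paths $(x,w^*)$ with $x$ continuous. It is Borel in $t$, continuous in $\omega$ for $\|\cdot\|_t$, and satisfies $|\mu_t(\omega)|\le M(1+\|\omega\|_t)$. The matrix $\sigma$ is Lipschitz, and $\sigma$ and $\sigma^{-1}$ are bounded.
\end{assum}

By Girsanov's theorem, \eqref{eq:dgp} and \eqref{eq:po} then have weak solutions that are unique in law. A discontinuous plan is at positive uniform distance from every observable treatment path, so its effect must be tied to the observed dynamics by a further condition.

\begin{assum}[Discontinuities of the plan]\label{as:jump}
For almost every $t$ the following holds. If $x$ is continuous, and $\omega^n$ are uniformly bounded continuous paths on $[0,t]$ such that $\omega^n_{u_n}\to(x_u,w_u^*)$ whenever $u_n\to u$ and $w^*$ is continuous at $u$, then $b_t(\omega^n)\to b_t(x,w^*)$.
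\end{assum}

For a continuous plan, Assumption \ref{as:jump} follows from Assumption \ref{as:coef}. Since a Riemann-integrable plan is continuous almost everywhere, Assumption \ref{as:jump} holds for every such plan when $b_t$ is a continuous function of the current state, of finitely many delayed states $\omega_{t-\tau}\ind\{t>\tau\}$, and of finitely many integrals $\int_0^tf(t,u,\omega_u)\dd u$ with $f$ continuous.

\subsection{Bias on a grid}

Visits occur at $t_k=kh$, where $h=T/J$, and an integer subscript $k$ refers to time $t_k$. The causal estimand is $\eta=\E[Y_T^{w^*}]$. In the terminology of \citet{sun2023}, the identification bias is $\delta_J=\theta_J^g-\eta$, and its limit, if there is one, is the asymptotic bias. We measure the roughness of the plan by
\[
\nu_J=h\sum_{k=0}^{J-1}|w^*_{k+1}-w^*_k|.
\]
Riemann integrability gives $\nu_J\to0$. If $w^*$ has bounded variation or is H\"older continuous of order $1/2$, then $\nu_J=O(\sqrt h)$.

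\section{Identification for nonlinear and non-Markovian DGPs}

This section states the main results. All proofs are collected in Appendix A.

\subsection{Identification bias}

Many treatment trajectories pass through the points $(t_k,w_k^*)$. Our first result says which of them the g-formula evaluates. Suppose that $\sigma$ is constant and $\mu$ is Lipschitz. Let $w^J$ and $B^J$ be the linear interpolants of $w^*$ and $B$ on the grid, and define the \emph{bridged plan}
\[
W^J=w^J+\sigma_W(B-B^J).
\]
It agrees with $w^*$ at each visit and retains the subject's own treatment noise between visits. The response $X^J$ to this plan is the pathwise solution of
$X^J_t=X_0+\int_0^tb_u(X^J,W^J)\dd u+\sigma_XB_t$, and $Y^J$ is its first coordinate.

\begin{thm}\label{thm:bias}
Under Assumptions \ref{as:plan} and \ref{as:coef}, suppose that $\sigma$ is constant and $|\mu_t(\omega)-\mu_t(\omega')|\le M\|\omega-\omega'\|_t$. Then for $J\ge J_0$,
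\[
\bigl|\delta_J-\bigl(\E[Y^J_T]-\E[Y_T^{w^*}]\bigr)\bigr|\le C(\sqrt h+\nu_J),
\]
where $C$ and $J_0$ depend only on $M,\sigma,T,d,\|w^*\|_T$, and $\E|X_0|^2$.
\end{thm}

The term $\E[Y^J_T]-\E[Y_T^{w^*}]$ does not involve the treatment drift $a$, so confounding through $a$ between visits enters only the remainder. We will see that this term can have order $\sqrt{h\log J}$. The order $\sqrt h$ of the remainder cannot be improved. Indeed, if $\mathrm dY_t=|W_t|\dd t+\mathrm dB^1_t$, $W=B^2$, $Y_0=0$, and $w^*\equiv0$, then $\theta_J^g=\frac23T\sqrt{2h/\pi}$, whereas $\E[Y_T^J]=\frac\pi8T\sqrt{2h/\pi}$.

\subsection{Asymptotic bias}

Convergence requires neither a Lipschitz drift nor constant volatility.

\begin{thm}\label{thm:limit}
Under Assumptions \ref{as:plan}--\ref{as:jump},
\[
\lim_{J\to\infty}\theta_J^g=\eta .
\]
Moreover, if $(x_0,\dots,x_J)$ is drawn from the product of kernels in \eqref{eq:g}, its linear interpolant converges in law to the whole potential trajectory $X^{w^*}$, in the uniform topology.
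\end{thm}

\begin{remark}[Markov DGPs]\label{rem:markov}
Suppose that $\mu_t(\omega)$ is a Lipschitz function of $\omega_t$ alone, uniformly in $t$, and that \eqref{eq:g} is formed from the Markov transition kernel. Then the proof of Theorem \ref{thm:limit} needs neither the invertibility of $\sigma$ nor the support condition. This recovers Theorem 2 of \citet{sun2023}, including its singular cases.
\end{remark}

Memory also arises when part of a Markov system is not recorded. Theorem \ref{thm:limit} gives the asymptotic bias in linear systems of this kind, whether or not the unrecorded part is a confounder. Let $(X,U,W)$ solve a linear SDE with drift matrix $-\beta$, constant noise covariance $\Sigma$, and Gaussian initial value. Only $S=(X,W)$ is recorded, and the intervention replaces the equation for $W$ by $W=w^*$. Write $A=(X,U)$, use subscripts for blocks of matrices, and assume that $\Sigma_{SS}$ and $\operatorname{Cov}(S_0)$ are invertible. The Kalman--Bucy gain is
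\[
G_t=(\Sigma_{US}-P_t\beta_{SU}^\top)\Sigma_{SS}^{-1},\qquad P_t=\operatorname{Cov}(U_t\mid S_u,\ u\le t).
\]
Let $G_t^W$ consist of the columns of $G_t$ that correspond to $W$.

\begin{cor}\label{cor:hidden}
If $w^*$ is continuously differentiable, then $\theta_J^g$ converges to the first coordinate of $m_T$, where
\begin{equation}\label{eq:ode}
\dot m_t=-\beta_{AA}m_t-\beta_{AW}w_t^*+\begin{pmatrix}0\\G^W_t\end{pmatrix}\bigl(\dot w^*_t+\beta_{WA}m_t+\beta_{WW}w_t^*\bigr)
\end{equation}
and $m_0=(\E X_0,\ \E[U_0\mid X_0=\E X_0,W_0=w_0^*])$. The estimand $\eta$ is obtained by deleting the last term of \eqref{eq:ode} and starting at $\E A_0$. In particular, the asymptotic bias is zero if $\beta_{WU}=0$, $\Sigma_{WA}=0$, and $W_0$ is independent of $U_0$ given $X_0$.
\end{cor}

\subsection{Optimality among identification strategies}

Fix a constant invertible $\sigma$, and a baseline law and plan satisfying Assumption \ref{as:plan}, with $w^*$ H\"older continuous of order $1/2$. For $K\ge0$ and $L,M>0$, let $\mathcal M$ be the class of drifts $\mu=(b,a)$, Borel in $t$, such that
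\begin{gather*}
|b_t(x,w)-b_t(x',w')|\le K\|x-x'\|_t+L\|w-w'\|_t,\\
|a_t(\omega)-a_t(\omega')|\le M\|\omega-\omega'\|_t,\qquad|\mu_t(0)|\le M.
\end{gather*}
An \emph{identification strategy} $\theta_J$ is any real-valued function of the law of $\mathcal D^J$. It may use knowledge of $\sigma$, $w^*$, and $\mathcal M$. Let $\lambda^2$ be the largest eigenvalue of $\sigma_W\sigma_W^\top$, with $\lambda>0$.

\begin{thm}\label{thm:minimax}
With the infimum taken over all identification strategies,
\[
\lim_{J\to\infty}\sqrt{\frac{J}{\log J}}\ \sup_{\mu\in\mathcal M}|\theta^g_J-\eta|
=\lim_{J\to\infty}\sqrt{\frac{J}{\log J}}\ \inf_{\theta_J}\sup_{\mu\in\mathcal M}|\theta_J-\eta|
=\lambda L\sqrt{\frac T2}\int_0^Te^{Kt}\dd t .
\]
There is also a single $\mu\in\mathcal M$, not depending on $J$, for which $\sqrt{J/\log J}\,\delta_J$ has this limit.
\end{thm}

The lower bound comes from two DGPs whose recorded data have exactly the same law, so it holds however many subjects are observed. In particular, no bias correction or extrapolation across subgrids can reduce the worst-case bias to first order. The quantity $\sqrt{T\log J/(2J)}$ is the classical uniform error of interpolating Brownian motion \citep{ritter1990,muller2002}. Those results concern recovery of an individual path, whereas a strategy here need only recover a population mean and is given the full law of the data.

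\section{Persistent bias and sensitivity analysis}

Assumption \ref{as:coef} allows general memory in the drift, but requires a volatility that is memoryless and invertible. Neither requirement can simply be dropped.

\begin{prop}\label{prop:fail}
Let $T=1$, $Y_0=W_0=0$, and $\psi(x)=\max\{-1,\min(x,1)\}$.
\begin{enumerate}
\item[(i)] Let $w^*\equiv0$ and
\[
\mathrm dY_t=\ind\{t>\tfrac12\}\psi(W_{1/3})\dd t+\mathrm dB_t^1,\qquad
\mathrm dW_t=\exp\bigl[-\ind\{t>\tfrac12\}\psi(W_{1/3})\bigr]\dd B_t^2 .
\]
Then $\delta_J=0$ when $6$ divides $J$, but $\delta_J\to1/36$ along the other even $J$.
\item[(ii)] Let $w_t^*=t$ and
\[
\mathrm dY_t=\Bigl(W_t+\ind\{t>\tfrac12\}\int_0^{1/2}W_u\dd u\Bigr)\mathrm dt+\mathrm dB^1_t,\qquad \mathrm dW_t=\mathrm dB^1_t .
\]
Then $\delta_J\to-1/4$ along even $J$.
\end{enumerate}
\end{prop}

In (i) the coefficients are bounded and Lipschitz, the noise is uniformly nondegenerate, and treatment is exogenous. A constant treatment record is strong evidence of low volatility. The conditional law explains this evidence by a large unrecorded dose at time $1/3$, and the g-formula attributes the effect of that dose to the plan.

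\begin{remark}[Comparing two grids]
The sensitivity measure $\zeta$ of \citet{sun2023} uses the change in an estimate when half of the visits are discarded as a proxy for discretization bias. For the fixed DGP in Theorem \ref{thm:minimax}, $\theta^g_{J/2}-\theta^g_J\sim(\sqrt2-1)\delta_J$, so this change is about $41\%$ of the bias. In Proposition \ref{prop:fail}(i), it tends to zero along $J=2^m$ although the identification bias tends to $1/36$.
\end{remark}

\section{Discussion}

For nondegenerate diffusions, the asymptotic validity of the g-formula does not rest on linearity or on the Markov property. Over a Lipschitz class with constant volatility, the g-formula also has asymptotically the smallest possible worst-case bias. Reducing that bias therefore requires more visits or a smaller model. In the bivariate linear model, for example, the closed form of \citet{sun2023} is more precise than our general bounds.

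Three questions are left open:
\begin{enumerate}
\item What is the exact minimax constant when volatility depends on the state, and how much can unequally spaced visits reduce it?
\item Corollary \ref{cor:hidden} uses the continuity of the linear filter in the observed path. What happens in nonlinear systems with unrecorded states, whose filters may be discontinuous?
\item Our results concern population quantities. How should the number of visits be balanced against the number of subjects when the kernels in \eqref{eq:g} are estimated?
\end{enumerate}

\section*{Appendix A: Proofs}

Constants $C,c,c_0>0$ do not depend on $J$, on the visit index, or on the conditioning history, and $C$ may change between occurrences. We take $h$ small enough in terms of these constants.

\subsection*{The conditional law of the unrecorded past}

We write this law as a Girsanov reweighting of independent bridges, a standard device in inference for diffusions \citep[e.g.,][]{dacunha1986}. Let $q_t(x,y)$ be the transition density of the driftless equation $\mathrm dS=\sigma(S)\dd B$. Under Assumption \ref{as:coef}, it is jointly continuous for $t>0$, is a classical solution of the backward equation in $(t,x)$, and satisfies
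\begin{equation}\label{eq:heat}
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le q_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad 0<t\le T;
\end{equation}
see \citet[Chap.~1]{friedman1964} and \citet[Theorem 1.2]{menozzi2021}. The bridge from $x$ to $y$ over $[0,h]$ has density $q_{h-t}(S_t,y)/q_h(x,y)$ with respect to the driftless law up to any time $t<h$. Under it,
\begin{equation}\label{eq:bridge}
\mathrm dS_t=\sigma\sigma^\top(S_t)v_t\dd t+\sigma(S_t)\dd\tilde B_t,\qquad v_t=\nabla_x\log q_{h-t}(S_t,y),
\end{equation}
for a Brownian motion $\tilde B$.

\begin{lem}\label{lem:bridge}
There is a functional $\xi\ge0$ of the bridge with $\E e^{c_0\xi^2}\le2$ and
\[
\int_0^h|v_t|\dd t+\sup_{t\le h}|S_t-x|\le C|y-x|+\sqrt h\,\xi .
\]
For fixed $h$, the mean of $\int_0^h|v_t|^{3/2}\dd t$ is locally bounded in $(x,y)$, and the law of the bridge is weakly continuous in $(x,y)$.
\end{lem}

\begin{proof}
Call a variable $\xi$ sub-Gaussian if the norm $\inf\{r>0:\E e^{\xi^2/r^2}\le2\}$ is at most a constant $C$. Put $u_i=2^{-i}h$, $I_i=[h-u_i,h-u_{i+1}]$, and $\rho_i=|S_{h-u_i}-y|/\sqrt{u_i}$, so that $\rho_0=|y-x|/\sqrt h$. For $i\ge1$, the density of $S_{h-u_i}$ at $z$ is
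\[
\frac{q_{h-u_i}(x,z)q_{u_i}(z,y)}{q_h(x,y)}\le Ce^{C\rho_0^2}u_i^{-d/2}e^{-|z-y|^2/(Cu_i)} .
\]
Hence $\Prob(\rho_i>r)\le Ce^{C\rho_0^2-r^2/C}$, and $(\rho_i-C\rho_0)_+$ is sub-Gaussian for a suitable $C$.

Let $\mart_i=\int_{I_i}\sigma^\top v\cdot\mathrm d\tilde B$ and $\langle\mart_i\rangle=\int_{I_i}|\sigma^\top v|^2\dd t$. By It\^o's formula, the increment of $\log q_{h-t}(S_t,y)$ over $I_i$ is $D_i=\mart_i+\langle\mart_i\rangle/2$. By \eqref{eq:heat}, $D_i\le C(1+\rho_i^2)$. The variable $E_i=\exp(-\mart_i/2-\langle\mart_i\rangle/8)$ has mean at most one, and $\langle\mart_i\rangle=4D_i+8\log E_i$. Therefore
\[
\Bigl(\int_{I_i}|v_t|^2\dd t\Bigr)^{1/2}\le C\bigl(1+\rho_i+\sqrt{\log^+E_i}\bigr)\le C\rho_0+\xi_i',
\]
with $\xi_i'\ge0$ sub-Gaussian. Cauchy--Schwarz on each $I_i$ gives $\int_0^h|v|\le C|y-x|+\sqrt h\sum_i2^{-i/2}\xi_i'$, and the last sum is sub-Gaussian. So is $h^{-1/2}\sup_{t\le h}|\int_0^t\sigma\dd\tilde B|$. With \eqref{eq:bridge}, this proves the first claim. H\"older's inequality gives $\int_0^h|v|^{3/2}\le\sum_iu_i^{1/4}(C\rho_0+\xi_i')^{3/2}$, which proves the second.

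On $[0,h-\epsilon]$ the bridge law is weakly continuous in $(x,y)$, by its explicit density and the continuity of the driftless law in $x$. By the second claim and \eqref{eq:bridge}, the oscillation on $[h-\epsilon,h]$ tends to zero in probability as $\epsilon\to0$, locally uniformly in $(x,y)$. This proves the third claim.
\end{proof}

For a history $s=(s_0,\dots,s_k)$, let $\ell_s$ be its linear interpolant, and let $Q^s$ be the law on $[0,t_k]$ of independent bridges joining its consecutive points. Let $\xi_0,\dots,\xi_{k-1}$ be the independent variables given by Lemma \ref{lem:bridge} for these bridges, and set
\[
N=1+\max_j|s_j|,\qquad V=\sum_{j<k}|s_{j+1}-s_j|,\qquad\Xi=\sqrt h\max_j\xi_j ,
\]
with $\Xi=0$ if $k=0$. Note that $hV\le2TN$. With $\phi_t=(\sigma\sigma^\top)^{-1}(S_t)\mu_t(S)$, define
\[
\Lambda=\exp\Bigl(\int_0^{t_k}\phi_t\cdot\mathrm dS_t-\frac12\int_0^{t_k}\phi_t\cdot\mu_t\dd t\Bigr),\qquad
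\mathrm d\Pi^s=\frac{\Lambda\dd Q^s}{\E_{Q^s}\Lambda}.
\]

\begin{lem}\label{lem:post}
The moment $\E_{Q^s}\Lambda^2$ is locally bounded in $s$, and $\Pi^s$ is a weakly continuous version of the law of $(S_t)_{t\le t_k}$ given $\bar S_k=s$. The support of $\bar S_k$ is $\operatorname{Supp}(S_0)\times\R^{dk}$. For every $s$,
\begin{equation}\label{eq:post}
\E_{\Pi^s}\Xi^2\le C\bigl(N^2\sqrt h+NhV\bigr).
\end{equation}
\end{lem}

\begin{proof}
(1) \emph{Moments.} By \eqref{eq:bridge}, $\log\Lambda=\int\mu\cdot v\dd t+\mart-\langle\mart\rangle/2$, where $\mart=\int\sigma^{-1}\mu\cdot\mathrm d\tilde B$. Put $\alpha=h\sum_j\xi_j$, so that $\alpha^2\le Th\sum_j\xi_j^2$. Lemma \ref{lem:bridge} gives $\|S\|_{t_k}\le CN+\Xi$ and $\int|v|\le CV+\alpha/\sqrt h$. With $c=c_0/8$ and $h$ small, Young's inequality and $hV^2\le2TNV$ yield
\begin{align*}
2|\log\Lambda|&\le 2|\mart|-4\langle\mart\rangle+C(N+\Xi)^2+C(N+\Xi)(V+\alpha/\sqrt h)\\
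&\le2|\mart|-4\langle\mart\rangle+c\,\Xi^2/h+C\alpha^2/\sqrt h+C(NV+N^2/\sqrt h).
\end{align*}
Under $Q^s$ we have $\E e^{4|\mart|-8\langle\mart\rangle}\le2$ and $\E e^{c_0\Xi^2/h}\le2J$. By independence and Jensen's inequality,
\[
\E e^{4C\alpha^2/\sqrt h}\le\prod_j\E e^{4CT\sqrt h\,\xi_j^2}\le2^{4CTJ\sqrt h/c_0}
\]
once $4CT\sqrt h\le c_0$. H\"older's inequality with exponents $2,4,4$ now gives
\begin{equation}\label{eq:expmom}
\E_{Q^s}\exp\bigl(c\,\Xi^2/h+2|\log\Lambda|\bigr)\le\exp\bigl\{C(NV+N^2/\sqrt h)\bigr\}.
\end{equation}
This bounds $\E_{Q^s}\Lambda^2$. It also proves \eqref{eq:post}, because Jensen's inequality gives
\[
c\,\E_{\Pi^s}\Xi^2/h\le\log\E_{Q^s}[e^{c\Xi^2/h}\Lambda]+\log\E_{Q^s}[\Lambda^{-1}].
\]

(2) \emph{The version.} Divide $[0,t_k]$ into $m$ equal cells. Let $\phi^m$ be zero on the first cell, and on each later cell the average of $\phi$ over the preceding one. Replacing $\phi$ by $\phi^m$ in the stochastic integral turns $\Lambda$ into a continuous path functional $\Lambda^m$. The map from the path to $\phi\in L^3[0,t_k]$ is continuous, and the averaging operators are contractions that converge strongly to the identity. Thus $\phi^m\to\phi$ in $L^3$, uniformly on compact sets of paths.

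For $s$ in a compact set, Lemma \ref{lem:bridge} shows that the laws $Q^s$ are tight and that $\int|v|^{3/2}$ has bounded mean. By \eqref{eq:bridge}, $\log\Lambda^m\to\log\Lambda$ in $Q^s$-probability, uniformly in such $s$. The law of $(S,\Lambda)$ under $Q^s$ is therefore weakly continuous in $s$. By \eqref{eq:expmom}, $\E_{Q^s}[\Lambda f(S)]$ is continuous in $s$ for every bounded continuous $f$.

The driftless law is a mixture of the $Q^s$, and under it the same functionals $\Lambda^m$ converge in probability to the Girsanov density of \eqref{eq:dgp}. Bayes' formula thus identifies $\Pi^s$ as the conditional law. It also shows that $(S_1,\dots,S_k)$ given $S_0=s_0$ has the positive density $\E_{Q^s}[\Lambda]\prod_jq_h(s_j,s_{j+1})$, which determines the support.
\end{proof}

\paragraph{A process that realizes the g-formula.}
Given $s$, draw a past from $\Pi^s$ and continue it to $t_{k+1}$ by \eqref{eq:dgp}. The law of the continuation is weakly continuous in the past. Indeed, along a convergent sequence of pasts, the driftless continuations and their Girsanov densities converge in probability, and the densities, having mean one, converge in $L^1$. The resulting law of $X_{k+1}$ is therefore the continuous kernel required in \eqref{eq:g}.

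Define $X^g$ recursively from $X_0^g=X_0$. At step $k$, put $s^k=(X^g_j,w_j^*)_{j\le k}$, draw a fresh past from $\Pi^{s^k}$, and continue it to $t_{k+1}$. Call the resulting path $S^{(k)}$, and let $X^g$ be its $X$-component on $[t_k,t_{k+1}]$. The grid values of $X^g$ have the law in \eqref{eq:g}, so $\theta_J^g=\E[Y^g_T]$. Joining the driving Brownian increments into one Brownian motion $B$, and writing $k(u)=\lfloor u/h\rfloor$, we obtain
\begin{equation}\label{eq:gproc}
X^g_t=X_0+\int_0^tb_u(S^{(k(u))})\dd u+\int_0^t\sigma_X(S_u^{(k(u))})\dd B_u .
\end{equation}
By \eqref{eq:post}, $hV\le2TN$, and linear growth, $\E[\|S^{(k)}\|^2_{t_{k+1}}\mid s^k]\le CN(s^k)^2$. Gronwall's inequality applied to \eqref{eq:gproc} gives, uniformly in $k$ and $J$,
\begin{equation}\label{eq:mom}
\E\|X^g\|_T^2+\E\|S^{(k)}\|_{t_{k+1}}^2\le C,\qquad
\E\sup_{t_k\le t\le t_{k+1}}|S^{(k)}_t-S^{(k)}_{t_k}|^2\le Ch .
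\end{equation}
Summing the $L^2$ norms of the increments, we also get
\begin{equation}\label{eq:NV}
\E N(s^k)^2\le C,\qquad\bigl(\E[h^2V(s^k)^2]\bigr)^{1/2}\le C\sqrt h+\nu_J .
\end{equation}

\subsection*{Theorem \ref{thm:bias}}

We use two facts about a centered Gaussian measure $Q$ on a separable Banach space, with Cameron--Martin norm $|\cdot|_{\mathcal H}$. First, a measurable function that is $1$-Lipschitz along $\mathcal H$ has variance at most one (the Gaussian Poincar\'e inequality). Second, if $\Pi$ has relative entropy $\kappa<\infty$ with respect to $Q$, then there is a coupling $R\sim Q$, $R+\gamma\sim\Pi$ with $\E|\gamma|_{\mathcal H}^2\le2\kappa$. This is the transport inequality of \citet{talagrand1996}, extended to infinite dimensions by \citet[Theorem 3.1]{feyel2004}.

\begin{lem}\label{lem:entropy}
In the setting of Theorem \ref{thm:bias}, let $F$ be $M$-Lipschitz for $\|\cdot\|_{t_k}$. Then for every history $s$,
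\[
\E_{\Pi^s}|F-\E_{Q^s}F|\le C(\sqrt h\,N+hV),\qquad \E_{Q^s}|F-\E_{Q^s}F|\le C\sqrt h .
\]
\end{lem}

\begin{proof}
After a linear change of coordinates, $\sigma=I$. Write $Q,\Pi$ for $Q^s,\Pi^s$, and $\|\cdot\|$ for $\|\cdot\|_{t_k}$. Under $Q$, $R=S-\ell_s$ consists of independent standard Brownian bridges. Its Cameron--Martin space consists of the absolutely continuous $\gamma$ that vanish on the grid and have $|\gamma|^2_{\mathcal H}=\int|\dot\gamma|^2<\infty$. Put $(D\gamma)_t=\gamma_t/(t_{j+1}-t)$ on $[t_j,t_{j+1})$. The Cauchy--Schwarz and Hardy inequalities give
\begin{equation}\label{eq:hardy}
\|\gamma\|\le\sqrt h\,|\gamma|_{\mathcal H},\qquad\int|D\gamma|\dd t\le2\sqrt T\,|\gamma|_{\mathcal H}.
\end{equation}
The bound under $Q$ follows from the Poincar\'e inequality. Let $\kappa$ be the relative entropy of $\Pi$ with respect to $Q$, which is finite by Lemma \ref{lem:post}. The transport coupling has $\E\|\gamma\|^2\le2h\kappa$. For the bound under $\Pi$, it thus suffices to prove
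\begin{equation}\label{eq:kl}
\kappa\le C(N^2+hV^2).
\end{equation}

Let $m_t=\mu_t(\ell_s)$ and $e_t(R)=\mu_t(\ell_s+R)-m_t$, so that $|m_t|\le MN$ and $|e_t|\le M\|R\|$. Here $\mathrm dS=(\dot\ell_s-DR)\dd t+\mathrm d\tilde B$. Up to an additive constant depending only on $s$, $\log\Lambda$ therefore equals
\[
\Psi=\int m\cdot\mathrm dR+\int e\cdot\mathrm d\tilde B-\frac12\int|e|^2\dd t+H(R),\qquad
H(R)=\int e(R)\cdot(\dot\ell_s-m-DR)\dd t .
\]
Each term is in $L^2(Q)$, hence in $L^1(\Pi)$. By Jensen's inequality, $\kappa=\E_\Pi\Psi-\log\E_Qe^\Psi\le\E_\Pi\Psi-\E_Q\Psi$.

Under $Q$, both stochastic integrals are centered, and the first is Gaussian with variance at most $\int|m|^2$. Apply the entropy inequality $\E_\Pi f\le\kappa+\log\E_Qe^f$ to $f=4\int m\cdot\mathrm dR$ and to $f=4\int e\cdot\mathrm d\tilde B-8\int|e|^2$. This gives
\[
\E_\Pi\int m\cdot\mathrm dR\le\frac\kappa4+CN^2,\qquad
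\E_\Pi\int e\cdot\mathrm d\tilde B\le\frac\kappa4+2\E_\Pi\int|e|^2\le\frac\kappa4+C(1+h\kappa),
\]
where the last step uses the coupling and $\E_Q\|R\|^2\le C$. Likewise $\E_Q\int|e|^2\le C$. For the last term of $\Psi$, \eqref{eq:hardy} gives
\begin{align*}
H(R+\gamma)-H(R)&=\int\{e(R+\gamma)-e(R)\}\cdot(\dot\ell_s-m-DR)\dd t-\int e(R+\gamma)\cdot D\gamma\dd t\\
&\le C\Gamma|\gamma|_{\mathcal H}+C\sqrt h\,|\gamma|_{\mathcal H}^2,
\end{align*}
where $\Gamma=\sqrt h\,(V+N+\int|DR|)+\|R\|$. Since $\E_Q|(DR)_t|^2\le d/(t_{j+1}-t)$, the $L^2(Q)$ norm of $\int|DR|$ is at most $CJ\sqrt h$. Hence $\E_Q\Gamma^2\le C(N^2+hV^2)$. Combining these bounds,
\[
\kappa\le\frac\kappa2+CN^2+C\sqrt{(N^2+hV^2)\kappa}+C\sqrt h\,\kappa ,
\]
which implies \eqref{eq:kl} for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
The equations have pathwise solutions, so we may drive $X^g$ and $X^J$ by the same $X_0$ and $B$. For $t\in[t_k,t_{k+1})$, let $F_t(\omega)=b_t(\omega_{\cdot\wedge t_k})$ and $\bar b_t(s)=\E_{Q^s}F_t$. Because the law of $S-\ell_s$ under $Q^s$ does not depend on $s$, the function $\bar b_t$ is $M$-Lipschitz for the norm $\max_j|s_j|$. We compare both processes with the chain
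\[
\tilde X_0=X_0,\qquad\tilde X_{k+1}=\tilde X_k+\int_{t_k}^{t_{k+1}}\bar b_t(\tilde s^k)\dd t+\sigma_X(B_{t_{k+1}}-B_{t_k}),\qquad\tilde s^k=(\tilde X_j,w_j^*)_{j\le k}.
\]

(1) By \eqref{eq:mom}, $\E|b_t(S^{(k)})-F_t(S^{(k)})|\le C\sqrt h$. By Lemma \ref{lem:entropy} and \eqref{eq:NV}, $\E|F_t(S^{(k)})-\bar b_t(s^k)|\le C(\sqrt h+\nu_J)$. Hence $\epsilon_k=\E\max_{j\le k}|X_j^g-\tilde X_j|$ satisfies
\begin{equation}\label{eq:gron}
\epsilon_{k+1}\le Mh\sum_{i\le k}\epsilon_i+C(\sqrt h+\nu_J).
\end{equation}

(2) Let $S^J=(X^J,W^J)$ and $R=\sigma(B-B^J)$. Gronwall's inequality gives $\E\|S^J\|_T\le C$. The process $R$ is independent of $\tilde X$, so given $\tilde s^k$, the path $\tilde S=\ell_{\tilde s^k}+R$ has law $Q^{\tilde s^k}$. By Lemma \ref{lem:entropy}, $\E|F_t(\tilde S)-\bar b_t(\tilde s^k)|\le C\sqrt h$. On $[0,t_k]$, the paths $S^J$ and $\tilde S$ have the same treatment component. Their other components differ by the interpolant of $X^J_j-\tilde X_j$ plus the interpolation error of the drift integral. Thus
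\[
\E\|S^J-\tilde S\|_{t_k}\le\E\max_{j\le k}|X^J_j-\tilde X_j|+Ch .
\]
Also $\E|b_t(S^J)-F_t(S^J)|\le C(\sqrt h+|w^*_{k+1}-w_k^*|)$. Therefore $\E\max_{j\le k}|X^J_j-\tilde X_j|$ satisfies \eqref{eq:gron} as well.

The discrete Gronwall inequality gives $\E|X_T^g-X_T^J|\le C(\sqrt h+\nu_J)$. The theorem follows because $\theta_J^g=\E[Y_T^g]$.
\end{proof}

\subsection*{Theorem \ref{thm:limit}}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In \eqref{eq:gproc}, the drift is bounded in $L^2(\mathrm dt\times\Prob)$ by \eqref{eq:mom}, and the volatility is bounded. The laws of $X^g$ are therefore tight in the space of continuous paths.

Fix a continuity point $t<T$ of $w^*$ at which Assumption \ref{as:jump} holds. Almost every $t$ qualifies. Put $k=k(t)$, and let $o_h(u)$ be the oscillation of $w^*$ on $[u-h,u+h]\cap[0,T]$. We claim that
\begin{equation}\label{eq:close}
|S^{(k)}_u-(X_u^g,w^*_u)|\le Co_h(u)+\epsilon_J\quad\text{for all }u\le t,\qquad\epsilon_J\to0\text{ in probability}.
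\end{equation}
For $u\in[t_j,t_{j+1}]$ with $j<k$, Lemma \ref{lem:bridge} gives $|S_u^{(k)}-s_j^k|\le C|s_{j+1}^k-s_j^k|+\Xi$. By \eqref{eq:post} and \eqref{eq:NV}, $\E\Xi^2\le C(\sqrt h+\nu_J)\to0$. Both $|s_{j+1}^k-s_j^k|$ and $|s_j^k-(X_u^g,w_u^*)|$ are at most $o_h(u)$ plus the modulus of continuity of $X^g$ at scale $h$, which tends to zero in probability by tightness. The interval $[t_k,t]$ is covered by the second bound in \eqref{eq:mom}. This proves \eqref{eq:close}.

It follows that $b_t(S^{(k)})-b_t(X^g,w^*)\to0$ in probability. Otherwise, tightness would give deterministic paths $x^n\to x$ and $\omega^n$, satisfying \eqref{eq:close} with $h_n,\epsilon_n\to0$, for which $|b_t(\omega^n)-b_t(x^n,w^*)|$ stays away from zero. But both terms converge to $b_t(x,w^*)$, by Assumptions \ref{as:jump} and \ref{as:coef} respectively. Similarly, $\sigma_X(S_t^{(k)})-\sigma_X(X^g_t,w_t^*)\to0$ in probability. By \eqref{eq:mom} and the boundedness of $\sigma$, the two differences tend to zero in $L^1(\mathrm dt\times\Prob)$ and $L^2(\mathrm dt\times\Prob)$, respectively. Hence, uniformly in $t$,
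\[
X_t^g=X_0+\int_0^tb_u(X^g,w^*)\dd u+\int_0^t\sigma_X(X_u^g,w_u^*)\dd B_u+o_{\Prob}(1).
\]
The coefficients here are continuous in the path for each $u$, and \eqref{eq:mom} gives uniform integrability. Every weak limit of $X^g$ therefore solves the martingale problem for \eqref{eq:po}, which has a unique solution. Thus $X^g$, and hence its interpolant, converges in law to $X^{w^*}$. By \eqref{eq:mom}, $\theta^g_J=\E[Y_T^g]\to\eta$.

In the setting of Remark \ref{rem:markov}, the continuation depends only on the last point of $s^k$. We may then take $S^{(k)}=\ell_{s^k}$ on $[0,t_k]$. Relations \eqref{eq:gproc}, \eqref{eq:mom}, and \eqref{eq:close} hold without the lemmas, and the solution of \eqref{eq:po} is unique because its coefficients are Lipschitz. The rest of the argument is unchanged.
\end{proof}

\subsection*{Corollary \ref{cor:hidden}}

\begin{proof}[Proof of Corollary \ref{cor:hidden}]
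Let $\hat U_t=\E[U_t\mid S_u,u\le t]$. By the Kalman--Bucy theorem \citep[Theorem 10.3]{liptser2001}, $P_t$ is deterministic and continuously differentiable, and
\[
\mathrm dS=-(\beta_{SS}S+\beta_{SU}\hat U)\dd t+\mathrm dI,\qquad
\mathrm d\hat U=-(\beta_{US}S+\beta_{UU}\hat U)\dd t+G_t\dd I,
\]
where the innovation $I$ is a Brownian motion with covariance $\Sigma_{SS}$, independent of $S_0$. Eliminating $I$ gives
\[
\frac{\mathrm d}{\mathrm dt}(\hat U-GS)=-\beta_{US}S-\beta_{UU}\hat U+G(\beta_{SS}S+\beta_{SU}\hat U)-\dot GS,
\]
with $\hat U_0$ affine in $S_0$. This linear differential equation defines $\hat U_t$ as an affine Lipschitz functional of any continuous path $S$. So $S$ solves an equation of the form \eqref{eq:dgp} that satisfies Assumptions \ref{as:plan}--\ref{as:jump}.

The g-formula depends only on the law of $S$. By Theorem \ref{thm:limit}, it converges to the mean outcome in the corresponding equation \eqref{eq:po}, where $\hat U$ is evaluated at $(X,w^*)$. There the displayed equation for $\hat U$ still holds, the $X$-component of $I$ is a martingale, and the $W$-component of $\mathrm dI$ is $(\dot w^*+\beta_{WX}X+\beta_{WU}\hat U+\beta_{WW}w^*)\dd t$. Taking the mean of $(X,\hat U)$ gives \eqref{eq:ode}. Taking means in the intervened equations for $(X,U)$ gives the formula for $\eta$. Under the last three conditions, $\Sigma_{SS}$ is block diagonal and the $W$-columns of $\Sigma_{US}-P_t\beta_{SU}^\top$ vanish. Then $G^W=0$, and also $m_0=\E A_0$.
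\end{proof}

\subsection*{Theorem \ref{thm:minimax}}

Let $\Phi$ be the standard normal distribution function. For a centered Gaussian measure $Q$, we use the inequality of \citet{anderson1955}, $Q(A+x)\le Q(A)$ for symmetric convex $A$, and that of \citet{ehrhard1983},
\[
\Phi^{-1}\bigl(Q(\vartheta A+(1-\vartheta)A')\bigr)\ge\vartheta\,\Phi^{-1}(Q(A))+(1-\vartheta)\,\Phi^{-1}(Q(A')),\qquad0<\vartheta<1,
\]
for convex $A,A'$ of positive measure. We apply them only to closed balls of the uniform norm. For these they follow from the finite-dimensional statements by restricting to finitely many times and passing to the limit.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put $r_J=\lambda\sqrt{h\log J/2}$ and $c_*=L\int_0^Te^{Kt}\dd t$. We must show that both worst-case errors are asymptotic to $c_*r_J$. By H\"older continuity, $\nu_J$ and $\|w^J-w^*\|_T$ are $O(\sqrt h)=o(r_J)$.

(1) \emph{Size of the bridges.} Let $R^W=\sigma_W(B-B^J)$ and fix $\epsilon\in(0,1)$. For a unit vector $e$, the maximum of $e\cdot R^W$ over one grid interval exceeds $x>0$ with probability $\exp\{-2x^2/(|\sigma_W^\top e|^2h)\}$. A finite net of unit vectors gives
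\[
\Prob(\|R^W\|_T>x)\le C_\epsilon J\exp\{-2(1-\epsilon)^2x^2/(\lambda^2h)\}.
\]
Integrating this bound, with $\epsilon$ arbitrary, gives $\E\|R^W\|_T\le(1+o(1))r_J$. From now on, let $e$ be a unit vector with $|\sigma_W^\top e|=\lambda$. Independence across intervals gives
\begin{equation}\label{eq:small}
\Prob\bigl(\|R^W\|_{t_n}\le(1-\epsilon)r_J\bigr)\le\exp\bigl(-nJ^{-(1-\epsilon)^2}\bigr).
\end{equation}
In particular, $\|R^W\|_t/r_J\to1$ in probability for each $t>0$.

(2) \emph{The g-formula.} Gronwall's inequality gives $|X^J_T-X^{w^*}_T|\le c_*\|W^J-w^*\|_T$. The constants in Theorem \ref{thm:bias} are uniform over $\mathcal M$, so $\sup_{\mathcal M}|\delta_J|\le(1+o(1))c_*r_J$. Now let the outcome drift be $Ky_t+\min(L\|w-w^*\|_t,M)$, and let all other drifts vanish. This DGP belongs to $\mathcal M$, and
\[
Y^J_T-Y_T^{w^*}=\int_0^Te^{K(T-t)}\min(L\|W^J-w^*\|_t,M)\dd t .
\]
Step (1), Fatou's lemma, and Theorem \ref{thm:bias} give $\liminf\delta_J/r_J\ge c_*$. Hence $\delta_J\sim c_*r_J$ for this DGP.

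(3) \emph{A functional whose sign is invisible on the grid.} Fix $\epsilon\in(0,1)$, and put
\[
n=\lfloor\epsilon J\rfloor,\qquad\tau=t_n,\qquad r=(1-\epsilon)r_J,\qquad u_*=J^{\epsilon/2}.
\]
For large $J$, we construct a functional $F$ of the treatment path on $[0,\tau]$ such that
\begin{enumerate}
\item[(a)] $F$ is $(1+\epsilon)$-Lipschitz, $|F|\le r$, and $F(w^*)=r$;
\item[(b)] for every vector $z=(z_0,\dots,z_n)$ of treatment values, $F(\ell_z+R^W)$ has a symmetric law.
\end{enumerate}
Let $H_z$ be the distribution function of $\|\ell_z+R^W-w^*\|_\tau$, and let $\Theta_z(u)=\inf\{x:H_z(x)\ge\Phi(u)\}$ for $u\in\R$. The function $\Theta_z(u)$ is finite, nonnegative, nondecreasing in $u$, and $1$-Lipschitz in $z$ for the norm $\max_j|z_j|$. Ehrhard's inequality shows that it is convex in $u$. By Anderson's inequality and \eqref{eq:small},
\[
H_z(r)\le\exp(-nJ^{-(1-\epsilon)^2})\le\Phi(-u_*)
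\]
for all $z$ and large $J$, because $1-(1-\epsilon)^2>\epsilon$. Consequently,
\begin{equation}\label{eq:far}
\Theta_z(u)<r\quad\Longrightarrow\quad u\le-u_* .
\end{equation}
If $\Theta_z(u)<r$, then also $H_z(r)>0$, which forces $\max_j|z_j-w_j^*|\le r$. By Markov's inequality, the median then satisfies $\Theta_z(0)\le r+\|w^J-w^*\|_T+2\E\|R^W\|_T\le4r_J$. By convexity and \eqref{eq:far}, the right derivative of $\Theta_z$ at such a point $u$ is at most $4r_J/u_*$. It follows that $u\mapsto(r-\Theta_z(u))_+$ is $(4r_J/u_*)$-Lipschitz for every $z$.

For a path $w$, let $z(w)$ be its grid values up to $\tau$, and define
\[
\chi(w)=\frac{2}{\lambda\sqrt h}\,e\cdot\Bigl(w(h/2)-\frac{w(0)+w(h)}2\Bigr).
\]
The functional $\chi$ is $4/(\lambda\sqrt h)$-Lipschitz, $\chi(w^*)=O(1)$, and $\chi(\ell_z+R^W)$ is standard normal for every $z$. Set
\[
f_1(w)=\bigl(r-\|w-w^*\|_\tau\bigr)_+,\qquad f_2(w)=\bigl(r-\Theta_{z(w)}(\chi(w))\bigr)_+,\qquad F=f_1-f_2 .
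\]
By the quantile transformation, $f_1(\ell_z+R^W)$ and $f_2(\ell_z+R^W)$ have the same law. If $f_1(w)>0$, then $|\chi(w)|\le|\chi(w^*)|+4r/(\lambda\sqrt h)=O(\sqrt{\log J})$, which is less than $u_*$ for large $J$. By \eqref{eq:far}, $f_2(w)=0$. Thus $f_1f_2\equiv0$, so $f_1$ and $f_2$ are the positive and negative parts of $F$. This proves (b), as well as $|F|\le r$ and $F(w^*)=r$.

The functional $f_1$ is $1$-Lipschitz, and $f_2$ has Lipschitz constant at most $1+16r_J/(\lambda\sqrt h\,u_*)$, which is at most $1+\epsilon$ for large $J$. So $F$ satisfies the bound in (a) between any two paths at which it does not take opposite signs. If it takes opposite signs, split the segment joining the two paths at a zero of $F$. This proves (a).

(4) \emph{Two indistinguishable DGPs.} Define $\mu^+$ and $\mu^-$ by the outcome drifts
\[
Ky(t_k)\pm\frac{L}{1+\epsilon}\,\ind\{t\ge\tau\}F(w),\qquad t_k\le t<t_{k+1},
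\]
with all other drifts zero. By (a), both belong to $\mathcal M$ for large $J$. In both, $W=W_0+\sigma_WB$. The data $\mathcal D^J$ are one fixed function of $S_0$, the grid values of $B$, and $\pm F(W)$. Since $R^W$ is independent of $S_0$ and of the grid values of $B$, property (b) shows that $\mathcal D^J$ has the same law under $\mu^+$ and $\mu^-$. The two estimands, however, differ by
\[
\frac{2Lr}{1+\epsilon}\,h\sum_{i=0}^{J-n-1}(1+Kh)^i
=(2+o(1))\,\frac{1-\epsilon}{1+\epsilon}\,r_JL\int_0^{(1-\epsilon)T}e^{Kt}\dd t .
\]
Every strategy errs by at least half of this difference under one of the two DGPs. Letting $J\to\infty$ and then $\epsilon\to0$ gives $\liminf r_J^{-1}\inf_{\theta_J}\sup_{\mathcal M}|\theta_J-\eta|\ge c_*$. Step (2) provides the matching upper bound.
\end{proof}

\subsection*{Proposition \ref{prop:fail}}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
(i) Here $\eta=0$. If $6$ divides $J$, the treatment at time $1/3$ is recorded and is set to zero, so $\theta^g_J=0$. For other even $J$, the time $1/3$ divides its grid interval in the ratio $1:2$ or $2:1$. The conditional laws of the recorded data are then Gaussian mixtures with positive continuous densities.

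Given zero recorded treatment up to time $1/2$, the variable $W(1/3)$ is $N(0,2/(9J))$. Given $W(1/3)=x$, each later zero increment of treatment has density proportional to $e^{\psi(x)}$. At a visit $t_k=1/2+u$, the conditional density of $W(1/3)$ used by the g-formula is therefore proportional to
\[
\exp\bigl\{J\bigl(u\psi(x)-\tfrac94x^2\bigr)\bigr\}\,\exp\bigl\{\psi(x)D-\tfrac u2\psi(x)^2\bigr\},\qquad D=y_k-y_{J/2}.
\]
Under the g-formula law, $D$ is a bounded variable plus an $N(0,u)$ variable, so it is tight. The second factor lies between $e^{-|D|-1}$ and $e^{|D|}$. For $u\in[0,1/2]$, the function $u\psi(x)-9x^2/4$ has its unique maximum at $x=2u/9$. By Laplace's method, the conditional mean of $\psi(W(1/3))$ differs from $2u/9$ by $o_\Prob(1)$, uniformly in $u$. The next outcome increment has conditional mean equal to $h$ times this conditional mean. Bounded convergence gives $\theta_J^g\to\int_0^{1/2}(2u/9)\dd u=1/36$.

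(ii) The DGP implies $\int_0^{1/2}W_u\dd u=Y(1/2)-W(1/2)$. For even $J$, the one-step conditional laws of the recorded data are thus Gaussian with affine means and a fixed nonsingular covariance, and
\[
\E[Y_{k+1}-Y_k\mid\bar Y_k,\bar W_k]=hW_k+h\,\ind\{k\ge J/2\}(Y_{J/2}-W_{J/2}).
\]
Substitution in \eqref{eq:g} gives
\[
\theta_J^g=h\sum_{k<J}t_k+\frac12\Bigl(h\sum_{k<J/2}t_k-\frac12\Bigr)\longrightarrow\frac12+\frac1{16}-\frac14 ,
\]
whereas $\eta=1/2+1/16$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adams et~al.(2020)]{adams2020}
Adams, R., Saria, S., and Rosenblum, M. (2020). The impact of time series length and discretization on longitudinal causal estimation methods. arXiv:2011.15099.

\bibitem[Anderson(1955)]{anderson1955}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

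\bibitem[Boeken and Mooij(2026)]{boeken2026}
Boeken, P. and Mooij, J.~M. (2026). Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.

\bibitem[Dacunha-Castelle and Florens-Zmirou(1986)]{dacunha1986}
Dacunha-Castelle, D. and Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics} 19, 263--284.

\bibitem[Ehrhard(1983)]{ehrhard1983}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

\bibitem[Feyel and \"Ust\"unel(2004)]{feyel2004}
Feyel, D. and \"Ust\"unel, A.~S. (2004). Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space. \emph{Probab. Theory Related Fields} 128, 347--385.

\bibitem[Friedman(1964)]{friedman1964}
Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.

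\bibitem[Gill and Robins(2001)]{gill2001}
Gill, R.~D. and Robins, J.~M. (2001). Causal inference for complex longitudinal data: the continuous case. \emph{Ann. Statist.} 29, 1785--1811.

\bibitem[Liptser and Shiryaev(2001)]{liptser2001}
Liptser, R.~S. and Shiryaev, A.~N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

\bibitem[Menozzi et~al.(2021)]{menozzi2021}
Menozzi, S., Pesce, A., and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 330--369.

\bibitem[M\"uller-Gronbach(2002)]{muller2002}
M\"uller-Gronbach, T. (2002). The optimal uniform approximation of systems of stochastic differential equations. \emph{Ann. Appl. Probab.} 12, 664--690.

\bibitem[Ritter(1990)]{ritter1990}
Ritter, K. (1990). Approximation and optimization on the Wiener space. \emph{J. Complexity} 6, 337--364.

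\bibitem[Robins(1986)]{robins1986}
Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.

\bibitem[Ryalen et~al.(2026)]{ryalen2026}
Ryalen, P.~C., Stensrud, M.~J., and R{\o}ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

\bibitem[Rytgaard et~al.(2022)]{rytgaard2022}
Rytgaard, H.~C., Gerds, T.~A., and van der Laan, M.~J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Ann. Statist.} 50, 2469--2491.

\bibitem[Schneider et~al.(2026)]{schneider2026}
Schneider, N., Manten, G., and Kilbertus, N. (2026). Conservative continuous-time treatment optimization. arXiv:2603.16789.

\bibitem[Sokol and Hansen(2014)]{sokol2014}
Sokol, A. and Hansen, N.~R. (2014). Causal interpretation of stochastic differential equations. \emph{Electron. J. Probab.} 19, no.~100.

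\bibitem[Sun and Crawford(2022)]{sun2022}
Sun, J. and Crawford, F.~W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.

\bibitem[Sun and Crawford(2023)]{sun2023}
Sun, J. and Crawford, F.~W. (2023). The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840.

\bibitem[Talagrand(1996)]{talagrand1996}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.

\bibitem[Ying(2024)]{ying2024}
Ying, A. (2024). Causality for functional longitudinal data. \emph{Proceedings of the Third Conference on Causal Learning and Reasoning}, PMLR 236.

\bibitem[Zhang et~al.(2011)]{zhang2011}
Zhang, M., Joffe, M.~M., and Small, D.~S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.} 39, 131--173.

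\end{thebibliography}
\end{document}
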